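\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\St}{St}

\newtheorem*{ass}{Attack model}
\newtheorem{lem}{Lemma}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}{Definition}

\begin{document}
\title{Bilinear Compressive Security for\\ Almost Every Key and Every Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{bilinear compressive security} (BCS), an $s$-sparse message $x\in\C^n$ is encrypted as $h*Qx$, where $Q\in\C^{m,n}$ is a secret key and $h$ is a fresh random filter. Flinth, Orlicki, Einsele and Wunder proved that, for phase-symmetric filters, \emph{some} pair of keys stays indistinguishable unless the attacker uses $\Omega(\max(n,(n/s)^2))$ plaintexts. This leaves open whether the randomly drawn key in actual use is protected. We settle that question for every filter distribution. The answer depends on one number $\rho\in[0,1]$, computed from the symmetry group of the filter. If this group is nontrivial, then \emph{almost every} key stays ambiguous with fewer than $M^*=n+1+\lfloor\rho(n-1)/(2-\rho)\rfloor$ plaintexts, whereas $M^*$ suitable $2$-sparse plaintexts determine almost every key, up to symmetries that leave the cipher unchanged. For sparse filters we characterize all successful plaintext families, and we show that random $s$-sparse plaintexts have the sharp threshold $\max(M^*,(n/s)\ln n)$ for $s\ge2$.
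\end{abstract}

\section{Introduction}

\emph{Compressed sensing} \cite{FR} recovers a sparse vector $x\in\C^n$ from a few linear measurements $Qx$, where $Q\in\C^{m,n}$ is typically Gaussian. If only Alice and Bob know $Q$, the measurements double as a ciphertext. One such ciphertext tells an eavesdropper Eve nothing but the norm of $x$ \cite{BBM}.

\subsection{Known plaintext attacks}
A linear cipher does not survive reuse of its key, since $n$ independent plaintexts and their ciphertexts determine $Q$. Flinth, Orlicki, Einsele and Wunder \cite{BCS} therefore proposed to send $h*Qx$, with a random filter $h$ that is redrawn for every transmission. Their main theorem \cite[Theorem~5]{BCS} concerns \emph{phase-symmetric} filters, for which $\theta h\sim h$ whenever $|\theta|=1$. It says that the ciphertext distributions of $M$ $s$-sparse plaintexts do not determine all keys up to a phase if $s=1$, or if $s\geq2$ and
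\begin{equation}\label{eq:old}
M\le\max\Big(\tfrac{n(n-1)}{s(s-1)},\,4n-3-2\log_2(n-1)\Big).
\end{equation}

The conclusion is that one ambiguous pair of keys exists. Alice and Bob, however, draw their key at random, and a null set of ambiguous keys is of no use to them. The theorem also has no converse, and it does not distinguish between different filter distributions.

\subsection{Security for almost every key}
We strengthen the conclusion from one pair of keys to almost every key, drop the assumption of phase symmetry, and find the exact number of plaintexts at which the stronger conclusion fails. Our main result (Theorem~\ref{th:main}) identifies this number, for every $s\ge2$, as
\begin{equation}\label{eq:Mstar}
M^*=n+1+\Big\lfloor\frac{\rho\,(n-1)}{2-\rho}\Big\rfloor .
\end{equation}
Here $\rho\in[0,1]$ measures the size of the symmetry group of the filter distribution. We only exclude the trivial group, for which the answer is $n$. Below $M^*$, every plaintext family fails for almost every key. From $M^*$ on, a suitable $2$-sparse family succeeds for almost every key. For a sparse filter with uniformly random support and Gaussian entries,
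\[
M^*=n+\big\lceil n/(2m-1)\big\rceil .
\]

In particular, the quadratic growth in \eqref{eq:old} does not carry over to typical keys, whatever the filter. For $s\le n/4$, Theorem~\ref{th:main} also contains the whole of \eqref{eq:old}, with a large linear space of keys in place of a single pair. The main tool is Theorem~\ref{th:crit}, which decides for every plaintext family and every filter with $\rho<1$ whether a random key is retrieved.

\subsection{Related work}
\emph{Phase retrieval.} For $m=1$ and a uniform random phase, our problem is almost-everywhere phase retrieval. There $2n$ vectors suffice \cite{Fin,BCE}, and Xu \cite{Xu} recently proved that $2n-1$ never do. This is the case $m=\rho=1$ of \eqref{eq:Mstar}, and our lower bound uses the same parity argument as \cite{Xu}. For real signals and unknown signs, Fickus, Mixon, Nelson and Wang \cite{FMNW} gave a rank criterion which corresponds to the case $\rho=0$ of Theorem~\ref{th:crit}.

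\emph{Calibration.} Li, Lee and Bresler \cite{LLB} treat generic dense vectors $x_k$ when each $Qx_k$ is known up to an arbitrary complex factor. In our notation, their sample count is $m(M-n)\ge M-1$. The same count governs the linear method of Kornprobst et al.\ \cite{KPKE} for unknown phases. We find that the exact count for unknown phases is $2m(M-n)>M-1$.

\emph{A note on the tools.} A minimum over partitions, of the kind that appears in Theorem~\ref{th:crit}, gives the dimension of the amoeba of a linear space \cite{DEPRY}; see also \cite{ADT}. That formula decides \emph{local} uniqueness for $m=1$, and its proof differentiates a family of kernels, as we do. To obtain global uniqueness under a general symmetry group, we use Kneser's theorem for entrywise products of subspaces, due to Mirandola and Z\'emor \cite{MZ} following Hou, Leung and Xiang \cite{HLX}. Our $2$-sparse family spreads edges evenly along a cycle, in the spirit of the balanced graphs of \cite{RV}.

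\subsection{Structure of the article}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:corr} recalls when Bob can decrypt. Section~\ref{sec:sec} proves the criterion and the main theorem. Section~\ref{sec:random} treats the random plaintexts used in the experiments of \cite{BCS}, and Section~\ref{sec:concl} concludes.

\section{System model}\label{sec:model}

\subsection{Encryption and decryption}
Let $n\ge2$. Alice and Bob share $Q\in\C^{m,n}$. To send $x$, Alice draws $h\in\C^m$ from a public distribution $\calD$, independently of everything else, and transmits the cyclic convolution $h*Qx$. Bob recovers $x$, up to scale, by blind deconvolution.

We write $\odot$ for the entrywise product, $\one$ for an all-ones array and $\T$ for the unit circle. Let $F(Q)$ be the column-wise Fourier transform of $Q$, so that
\[
\widehat{h*Qx}=\widehat h\odot F(Q)x .
\]
If $\widehat h(j)=0$ almost surely, then row $j$ of $F(Q)$ affects no ciphertext, and the frequency $j$ can be deleted from the problem. We assume that there is no such frequency.

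\subsection{Attack model}
We keep the model of \cite{BCS}.

\begin{ass}
Eve knows $\calD$ and selects plaintexts $x_1,\dots,x_M$. She then learns the exact distribution of $h*Qx_k$ for each $k\in[M]$, but no realization of a filter.
\end{ass}

Zero plaintexts carry no information, so we take all $x_k\neq0$.

\section{Correctness}\label{sec:corr}
Decryption is covered by \cite{FRW}, as quoted in \cite[Theorem~1]{BCS}. If $Q$ is Gaussian and $m\gtrsim s\sigma\,\mathrm{polylog}(n,m)$, then with high probability Bob can efficiently recover all $s$-sparse messages sent through $\sigma$-sparse filters. Our proofs do not use this result, but it singles out the case of interest: the key has a density, and $\sigma$ is much smaller than $m$.

\section{Security analysis}\label{sec:sec}

\subsection{Preliminaries}
Some changes of the key cannot be seen with any plaintext. They form a group.

\begin{defi}
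The \emph{symmetry group} of $\calD$ is the closed group
\[
G=\{g\in\T^m:\ g\odot\widehat h\sim\widehat h\}.
\]
Let $\g=\{\gamma\in\R^m: e^{\ii\tau\gamma}\in G\text{ for all }\tau\in\R\}$ be its Lie algebra, and let $\R^J$ denote the vectors supported in $J$. We put
\[
\rho=\max_{\emptyset\ne J\subseteq[m]}\frac{\dim(\g\cap\R^J)}{|J|}.
\]
\end{defi}

\begin{defi}
Keys $Q,Q'$ are \emph{equivalent} if $F(Q')=\operatorname{diag}(g)F(Q)$ for some $g\in G$. The family $(x_k)$ \emph{retrieves} $Q$ if every $Q'$ with $h*Q'x_k\sim h*Qx_k$ for all $k$ is equivalent to $Q$.
\end{defi}

Equivalent keys give the same ciphertext distribution for every message, so either one can be used to decrypt. Phase symmetry means that $\T\one\subseteq G$. In that case, a key which is not retrieved is not determined up to a phase either, so our lower bounds apply to the notion of \cite{BCS}. For $G=\T\one$ the two equivalences coincide. ``Almost every'' and ``almost no'' refer to Lebesgue measure.

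\begin{lem}\label{lem:law}
If $\widehat v$ has no zero entry, then $h*v'\sim h*v$ if and only if $\widehat{v'}=g\odot\widehat v$ for some $g\in G$.
\end{lem}
\begin{proof}
Put $g=\widehat{v'}/\widehat v$. The distributions agree if and only if $g\odot\widehat h\sim\widehat h$. In that case $|g(j)|^\ell|\widehat h(j)|\sim|\widehat h(j)|$ for all $\ell\ge1$. As $\widehat h(j)$ is not almost surely zero, this forces $|g(j)|=1$.
\end{proof}

A family that does not span $\C^n$ retrieves no key: we can add to $Q$ an arbitrarily large matrix that annihilates it, whereas equivalent keys have equal norm. If $G=\{\one\}$, Lemma~\ref{lem:law} shows that every spanning family retrieves almost every key. \emph{From now on we assume $G\ne\{\one\}$.}

If $h$ is the identity filter times a uniform phase, then $G=\T\one$ and $\rho=1/m$. Next, let $h$ have a uniformly random support of size $\sigma<m$, with i.i.d.\ standard complex Gaussian entries. A symmetry is then a unitary convolution that permutes the $\sigma$-dimensional coordinate subspaces, and hence the coordinate axes. So $G$ consists of the cyclic shifts times phases, and again $\rho=1/m$. In general, sparsity limits $\rho$ as follows.

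\begin{lem}\label{lem:rho}
If $h$ is phase-symmetric, then $\rho\ge1/m$. If $h$ is almost surely $\sigma$-sparse, then $\rho\le\sigma/m$, and this is attained when $\sigma$ divides $m$.
\end{lem}
\begin{proof}
For the first claim take $J=[m]$. For the second, put two frequencies $j,j'$ in the same class if $\gamma(j)=\gamma(j')$ for all $\gamma\in\g$. Fix a class $B$, and a point $h$ in the support of $\calD$ such that $\widehat h$ is not identically zero on $B$. The filters with Fourier transform $e^{\ii\gamma}\odot\widehat h$, $\gamma\in\g$, are all $\sigma$-sparse. Their entries are analytic in $\gamma$, so at most $\sigma$ entries are not identically zero. Hence their span consists of $\sigma$-sparse vectors.

Distinct characters are linearly independent, so this span contains the filter whose transform is $\widehat h$ on $B$ and zero elsewhere. Every $v\neq0$ satisfies $|\operatorname{supp}v|\,|\operatorname{supp}\widehat v|\ge m$ \cite{DS}, and therefore $|B|\ge m/\sigma$. Now $\dim(\g\cap\R^J)$ is at most the number of classes inside $J$, which is at most $\sigma|J|/m$.

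For equality, put i.i.d.\ Gaussians on the subgroup of order $\sigma$ of $\mathbb Z_m$. Then $\widehat h$ repeats $\sigma$ independent Gaussians periodically, so $\dim\g=\sigma$.
\end{proof}

We now restate retrieval geometrically. Suppose that the $x_k$ span $\C^n$. Let $X$ be the matrix with columns $x_k$ and let $V\subseteq\C^M$ be its row space. The map $Q\mapsto Y=F(Q)X$ is a linear isomorphism onto the space $V^m$ of matrices with rows in $V$, and almost every $Y$ has no zero entry. Let $\Gamma$ be the group, under $\odot$, of $m\times M$ matrices with all columns in $G$ and first column $\one$. We call $g\odot Y$ a \emph{partner} of $Y$ if
\[
g\in\Gamma\setminus\{\one\}\quad\text{and}\quad g\odot Y\in V^m .
\]
By Lemma~\ref{lem:law}, \emph{if $Y$ has no zero entry, then $Q$ is retrieved exactly when $Y$ has no partner}. Fixing the first column of $g$ selects one key from each equivalence class.

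\subsection{The extreme case: Gaussian filters}
A dense Gaussian filter has $G=\T^m$ and $\rho=1$. As observed in \cite{BCS}, Eve then faces one phase retrieval problem for each row of $F(Q)$. No filter has a larger group, so this case yields a universal upper bound.

\begin{lem}\label{lem:2n}
For every $\calD$, the $2n$ plaintexts $e_i$ $(i\le n)$, $e_i+e_{i+1}$ $(i<n)$ and $e_1+\ii e_n$ retrieve almost every key.
\end{lem}
\begin{proof}
Let $q$ be a row vector without zero entries, and put $\delta_i=\arg(q_{i+1}/q_i)$. The moduli $|qx_k|$ determine all $|q_i|$, each $\delta_i$ up to sign, and $\sin\sum_i\delta_i$. Unless all signs are positive, $\sin\sum_i\pm\delta_i-\sin\sum_i\delta_i$ is a nonzero analytic function. So the moduli determine almost every $q$ up to a phase. For almost every $Y$, the condition $g\odot Y\in V^m$ with $g\in\Gamma$ thus makes each row of $g$ constant, and so $g=\one$.
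\end{proof}

\subsection{A criterion for general filters}
For $A\subseteq[M]$, a subscript $A$ denotes projection to $\C^A$. Thus $\dim V_A$ is the rank $\rk A$ of $(x_k)_{k\in A}$. For a partition $P$ of $[M]$ into $|P|$ nonempty blocks, put
\[
V_P=\bigoplus_{A\in P}V_A,\qquad
\lambda(P)=\dim V_P/V=\sum_{A\in P}\rk A-n .
\]

\begin{theo}\label{th:crit}
Let $(x_k)_{k\in[M]}$ span $\C^n$, and consider the condition
\begin{equation}\label{eq:crit}
2\lambda(P)>\rho\,(|P|-1)\quad\text{whenever }|P|\ge2 .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:crit} fails, almost no key is retrieved.
\item If \eqref{eq:crit} holds and $\rho<1$, almost every key is retrieved.
\end{enumerate}
\end{theo}

By Lemma~\ref{lem:rho}, part (b) applies to all $\sigma$-sparse filters with $\sigma<m$. The restriction $\rho<1$ is needed: for $G=\T^m$ and real plaintexts, $F(Q)$ cannot be told from its complex conjugate.

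Both parts use the following alternative.

\begin{lem}\label{lem:alt}
Let $\Delta$ be a closed subgroup of $\Gamma$, and define $\Psi(g,Y)=g\odot Y$ on $\Delta\times V^m$. Then at least one of the following holds.
\begin{enumerate}[(i)]
\item Almost every $Y$ has partners arbitrarily close to $Y$.
\item For almost every $Y$, the differential of $\Psi$ at $(\one,Y)$ is injective.
\end{enumerate}
\end{lem}
\begin{proof}
The rank of $d\Psi$ at $(g,Y)$ does not depend on $g$. It is maximal for $Y$ outside a proper real algebraic set. If this maximal rank is less than the dimension of the domain, the constant rank theorem shows that $(\one,Y)$ is not isolated in its fibre. Any other point $(g,Y')$ of the fibre has $g\ne\one$, so $Y'$ is a partner of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}(a)]
Let $P$ violate \eqref{eq:crit}. If $\lambda(P)=0$, then $V=V_P$. Applying a nontrivial element of $G$ to the columns in one block not containing $1$ then produces a partner of any $Y$.

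Let $\lambda(P)>0$. Choose $J$ attaining $\rho$, and let $G_J$ be the identity component of the group of $g\in G$ that equal $1$ outside $J$. It is a torus of dimension $\rho|J|$. Let $\Delta\subseteq\Gamma$ consist of the matrices whose columns lie in $G_J$ and agree within each block of $P$. For $Y\in V^m$ define
\[
f:\Delta\to(V_P/V)^J
\]
by taking the rows of $g\odot Y$ indexed by $J$, modulo $V$. Then $f(\one)=0$, and every other zero of $f$ gives a partner of $Y$. The real dimensions of domain and target satisfy
\[
\dim\Delta=\rho|J|(|P|-1)\ge2|J|\lambda(P)>0 .
\]

In case (i) of Lemma~\ref{lem:alt} we are done. In case (ii), $df$ is injective at $\one$ for almost every $Y$, so the two dimensions are equal. If $\one$ were the only zero, then $0$ would be a regular value with one preimage. Since $\Delta$ is compact, there is also a regular value with no preimage. But for a smooth map from a closed manifold to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values \cite[\S4]{Mil}. Hence $f$ has a second zero.
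\end{proof}

\subsection{Sufficiency of the criterion}
We write entrywise products of vectors by juxtaposition. For subspaces $L,W\subseteq\C^A$, let $LW$ be the span of all products, and let $\St(W)=\{\eta\in\C^A:\eta W\subseteq W\}$. A \emph{unit} is a vector without zero entries. The stabilizer $\St(W)$ is a subalgebra containing $\one$. Every such subalgebra consists of the vectors that are constant on the blocks of some partition of $A$, so there are only finitely many.

The next lemma is a case of \cite[Theorem~3.3]{MZ}. We include the standard proof.

\begin{lem}\label{lem:kneser}
If $\one\in L$ and $W$ contains a unit, then
\[
\dim LW\ge\dim L+\dim W-\dim\St(LW).
\]
\end{lem}
\begin{proof}
For a unit $e\in W$, replace $(L,W)$ by $(L\cap e^{-1}W,\,W+eL)$. This keeps $\one$ in the first space, preserves the sum of the dimensions, and does not enlarge the product. Start with a given unit $e=w$, and repeat the step on the current pair as long as the first space can be made smaller.

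The final pair $(L_w,N_w)$ satisfies $eL_w\subseteq N_w$ for all units $e\in N_w$. These are dense in $N_w$, so $L_w\subseteq\St(N_w)$. Therefore $wL\subseteq N_w\subseteq LW$ and
\[
\dim N_w+\dim\St(N_w)\ge\dim L+\dim W .
\]
The units of $W$ do not lie in finitely many proper subspaces. So one algebra $H$ equals $\St(N_w)$ for a set of $w$ that spans $W$. The corresponding $N_w$ sum to $LW$. Thus $H\subseteq\St(LW)$, and the claim follows.
\end{proof}

Call $y\in V_A$ \emph{regular} if it is a unit and, for each subalgebra $H\ni\one$ of $\C^A$, it maximizes $\dim(V_A+Hy)$ over $V_A$. The other vectors form a proper algebraic subset of $V_A$. We will repeatedly use that the kernels of a smooth family of linear maps of constant rank form a smooth vector bundle.

\begin{lem}\label{lem:block}
Let $W\subseteq V_A\subseteq U$ and $L\ni\one$ be subspaces of $\C^A$, and let $y\in W$ be regular. Suppose that
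\[
LW\subseteq U\subseteq V_A+Ly\quad\text{and}\quad\St(U)=\C\one .
\]
Then $\dim L\le\dim U-\dim W+1$.
\end{lem}
\begin{proof}
Put $N=LW$ and $H=\St(N)$. Then $U=V_A+N$ and $Hy\subseteq N$. We claim that every $\eta\in H$ with $\eta y\in V_A$ is constant.

Let $v\in V_A$. By regularity, the maps $H\to\C^A/V_A$ given by $\zeta\mapsto\zeta\cdot(y+\tau v)$ have constant rank for small $\tau$. So there is a smooth curve $\eta_\tau$ in $H$ with $\eta_0=\eta$ and $\eta_\tau\cdot(y+\tau v)\in V_A$. Differentiating at $0$ gives $\eta v\in V_A+Hy\subseteq U$. Since also $\eta N\subseteq N$, we get $\eta\in\St(U)$, which proves the claim.

It follows that $Hy\cap W=\C y$, and hence $\dim HW\ge\dim W+\dim H-1$. The product of $L$ and $HW$ is $N$, so Lemma~\ref{lem:kneser} gives
\begin{align*}
\dim U\ge\dim N&\ge\dim L+\dim HW-\dim H\\
&\ge\dim L+\dim W-1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}(b)]
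Suppose that the set of $Y$ with a partner is not null. We use the following facts on semialgebraic sets \cite[Ch.~2]{BCR}. They are finite disjoint unions of smooth manifolds. Their polynomial images are semialgebraic and have no larger dimension. They are null if they have empty interior. Note that $G$, as a closed subgroup of a torus, is algebraic.

\emph{Step 1: a generic pair.} Call $Y$ regular if the projection of each of its rows to each $V_A$ is regular. The remaining matrices form a proper algebraic set $\calN\subset V^m$. We claim that almost every matrix with a partner has a regular partner.

Apply Lemma~\ref{lem:alt} with $\Delta=\Gamma$. In case (i) the claim holds because $\calN$ is closed and null. In case (ii), consider the semialgebraic set $B=V^m\cap(\Gamma\odot\calN)$. If $B$ had an interior point, then $\Gamma\odot B$ would have dimension $\dim\Gamma+2mn$. But $\Gamma\odot B\subseteq\Gamma\odot\calN$, which has smaller dimension. So $B$ is null, and the claim follows.

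Write $g^j$ for the $j$th row of $g\in\Gamma$. Split $\Gamma$ into finitely many smooth manifolds $Z$, on each of which all the numbers $\dim\big(V_A\cap(g_A^j)^{-1}V_A\big)$, for $j\in[m]$ and $A\subseteq[M]$, are constant. Each set
\[
E_Z=\{(g,Y)\in Z\times V^m:\ g\odot Y\in V^m\}
\]
is then a smooth vector bundle over $Z$. By Sard's theorem, almost every point of $V^m$ is a noncritical value of all the maps $E_Z\to V^m$, $(g,Y)\mapsto g\odot Y$. Together with the claim, this gives a $Z$ and a point $(g,Y)\in E_Z$ such that $g\ne\one$, $Y$ is regular, and the differential of this map at $(g,Y)$ is onto.

\emph{Step 2: a lower bound on the tangent space.} Write the tangent space of $Z$ at $g$ as $\{\ii\phi\odot g:\phi\in T\}$. Here $T$ is a space of real matrices with columns in $\g$ and first column zero. Let $T_j$ be the space of their $j$th rows, and put
\[
U^j=V+(g^j)^{-1}V,\qquad t_j=\dim U^j-n .
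\]
By surjectivity, every element of $V^m$ has the form $g\odot(\ii\phi\odot Y+\dot Y)$ with $\phi\in T$ and $\dot Y\in V^m$. Hence
\begin{equation}\label{eq:onto}
U^1\times\dots\times U^m\subseteq V^m+\ii T\odot Y ,
\end{equation}
and so $2\sum_jt_j\le\dim_\R T$.

Let $J_k$ be the set of $j$ for which some vector of $T_j$ has its first nonzero entry in position $k$. Then $\sum_k|J_k|=\sum_j\dim_\R T_j$. If the first $k-1$ columns of $\phi\in T$ vanish, its $k$th column lies in $\g\cap\R^{J_k}$. Therefore $\dim_\R T\le\sum_k\rho|J_k|$, and we obtain
\begin{equation}\label{eq:lower}
\sum_j2t_j\le\sum_j\rho\dim_\R T_j .
\end{equation}

\emph{Step 3: an upper bound for each row.} Fix $j$. Write $\theta=g^j$ and $U=U^j$, and let $y$ be the $j$th row of $Y$. Let $L$ be the complex span of $T_j$ and $\one$, so that $\dim L=\dim_\R T_j+1$. Let $P$ be the partition belonging to $\St(U)$. Then $U=\bigoplus_{A\in P}U_A$, and $\St(U_A)=\C\one$ for each block. Moreover, $U_A=V_A+\theta_A^{-1}V_A$. Put
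\[
W^A=V_A\cap\theta_A^{-1}V_A,\qquad t_A=\dim U_A-\rk A\ge0 .
\]
Then $\dim U_A-\dim W^A=2t_A$ and $\sum_At_A=t_j-\lambda(P)$.

We check the remaining hypotheses of Lemma~\ref{lem:block}. The vector $y_A$ is regular and lies in $W^A$, and \eqref{eq:onto} gives $U_A\subseteq V_A+L_Ay_A$. Now let $\phi\in T$ and $w\in W^A$. Move $g$ along a curve in $Z$ with initial velocity $\ii\phi\odot g$. Since $\dim W^A$ is constant on $Z$, the vector $w$ extends to a smooth curve with $w(\tau)\in V_A$ and $\theta_A(\tau)w(\tau)\in V_A$. Differentiating gives $\theta_A(\ii\phi^j_Aw+\dot w)\in V_A$, so $\phi_A^jw\in U_A$. Thus $L_AW^A\subseteq U_A$.

Lemma~\ref{lem:block} yields $\dim L_A\le2t_A+1$. Summing over the blocks,
\begin{equation}\label{eq:upper}
\rho\dim_\R T_j\le\rho(|P|-1)+2\rho\,(t_j-\lambda(P))\le2t_j .
\end{equation}
By \eqref{eq:crit} and $\rho<1$, the last inequality is strict unless $|P|=1$ and $t_j=0$.

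\emph{Step 4: conclusion.} By \eqref{eq:lower}, equality holds in \eqref{eq:upper} for every $j$. So $U^j=V$ and $\St(V)=\C\one$. The first identity says that $g^j\in\St(V)$. Hence every row of $g$ is constant, and $g=\one$. This is a contradiction.
\end{proof}

\subsection{Sparse plaintexts}
For Gaussian entries on prescribed supports, \eqref{eq:crit} can be checked by counting. Put $\beta=\rho/(2-\rho)$, so that $M^*$ is the least integer exceeding $n+\beta(n-1)$. A \emph{decomposition} of $[n]$ consists of $q\ge0$ disjoint nonempty proper subsets $C_1,\dots,C_q$ and the set $C_0$ of the remaining coordinates. Note that $2\le|C_0|+q\le n$.

\begin{lem}\label{lem:supports}
Let the $x_k$ have independent Gaussian entries on nonempty supports $S_k$. For a decomposition, let $e$ count the $k$ for which $S_k$ lies in none of $C_1,\dots,C_q$. If every decomposition satisfies
\begin{equation}\label{eq:count}
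e>|C_0|+\beta\,(|C_0|+q-1),
\end{equation}
then almost surely $(x_k)$ spans $\C^n$ and satisfies \eqref{eq:crit}.
\end{lem}
\begin{proof}
Write $S(B)=\bigcup_{k\in B}S_k$. Almost surely, each $\rk A$ is the size of a largest matching between $A$ and the coordinates \cite{Edm}. By the deficiency form of Hall's theorem,
\[
\rk A=\min_{B\subseteq A}\big(|S(B)|+|A\setminus B|\big).
\]
If $S(B)\ne[n]$, then \eqref{eq:count} with $C_0=[n]\setminus S(B)$ and $q\le1$ gives $M-|B|>n-|S(B)|$. So the family spans.

Put $\alpha=\rho/2$. Condition \eqref{eq:crit} says that $\Sigma:=\sum_{A\in P}(\rk A-\alpha)$ exceeds $n-\alpha$. Condition \eqref{eq:count} says that $(1-\alpha)e>|C_0|+\alpha(q-1)$. Choose a minimizer $B_A$ for each $A\in P$, and let $e'$ count the indices outside all $B_A$. Then
\[
\Sigma\ge\sum_{B_A\ne\emptyset}\big(|S(B_A)|-\alpha\big)+(1-\alpha)e' .
\]
Merge overlapping sets $S(B_A)$ until disjoint sets $C_1,\dots,C_q$ remain. Each merge lowers the right side by at least $1-\alpha$. If all $C_a$ are proper, then $e'\ge e$, and so
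\[
\Sigma\ge n-|C_0|-\alpha q+(1-\alpha)e>n-\alpha .
\]
Otherwise $q=1$ and $C_1=[n]$. As $|P|\ge2$, either a merge took place or $e'\ge1$. In both cases $\Sigma>n-\alpha$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{th:main}
Let $\calD$ be any filter distribution with $G\ne\{\one\}$, and let $M^*$ be given by \eqref{eq:Mstar}.
\begin{enumerate}[(a)]
\item If $s=1$ or $M<M^*$, every family of $M$ $s$-sparse vectors retrieves almost no key.
\item If $s\ge2$ and $M\ge M^*$, some family of $M$ $s$-sparse vectors retrieves almost every key.
\item If $M<n^2/s$, then for every family of $M$ $s$-sparse vectors there is a complex subspace of $\C^{m,n}$, of dimension at least $(1-sM/n^2)\,mn$, in which almost no key is retrieved.
\end{enumerate}
\end{theo}
\begin{proof}
In (a) and (c) we may assume that the family spans.

(a) If $s=1$, separating the multiples of $e_1$ from the other plaintexts gives a partition with $\lambda(P)=0$. For the partition into singletons, \eqref{eq:crit} reads $2(M-n)>\rho(M-1)$, which is equivalent to $M\ge M^*$. In both cases Theorem~\ref{th:crit}(a) applies.

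(b) It suffices to treat $s=2$ and $M=M^*$. If $\rho=1$, then $M^*=2n$ and Lemma~\ref{lem:2n} applies. Let $\rho<1$, so that
\[
b:=\frac{M^*-n}{n-1}\in(\beta,1].
\]
We arrange the supports as a wheel with hub $n$ and rim $1,\dots,n-1$. Take the singleton $\{n\}$, the $n-1$ rim edges $\{i,i+1\}$ with indices modulo $n-1$, and a spoke $\{i,n\}$ for each rim vertex $i$ with $\lfloor bi\rfloor>\lfloor b(i-1)\rfloor$. Counted with multiplicity, these are $n+b(n-1)=M^*$ supports.

Every nonempty $C\subseteq[n]$ contains at most $|C|+b(|C|-1)$ of them. This is clear if $n\notin C$ or $C=[n]$. Otherwise $C\setminus\{n\}$ splits into maximal arcs of the rim. An arc of $c$ vertices has $c-1$ rim edges and at most $bc+1$ spokes, so the total is at most $1+(1+b)(|C|-1)$, as claimed. Consequently, every decomposition satisfies
\begin{align*}
e&\ge n+b(n-1)-\sum_{a=1}^q\big(|C_a|+b(|C_a|-1)\big)\\
&=|C_0|+b\,(|C_0|+q-1).
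\end{align*}
Since $b>\beta$, this gives \eqref{eq:count}. Now apply Lemma~\ref{lem:supports} and Theorem~\ref{th:crit}(b).

(c) Some coordinate $i$ is nonzero in at most $sM/n<n$ plaintexts. Let $A\neq\emptyset$ index them, and let $E$ be the space of row vectors that annihilate them. Then $\dim E\ge n-sM/n>0$ and $e_i^T\notin E$. Consider the space of keys with $F(Q)=B+ce_i^T$, where $c\in\C^m$ and the rows of $B$ lie in $E$. It has the required dimension.

Choose $g\in G$ and $j$ with $g(j)\ne1$, and define $Q'$ by $F(Q')=B+(g\odot c)e_i^T$. Then $F(Q')x_k$ equals $g\odot F(Q)x_k$ for $k\in A$, and $F(Q)x_k$ otherwise. So $Q$ and $Q'$ give the same ciphertext distributions. For almost every key in the space, $c(j)$ and the $j$th row of $B$ are nonzero. The $j$th rows of $F(Q)$ and $F(Q')$ are then not proportional, so the keys are inequivalent.
\end{proof}

Let us compare this with \cite[Theorem~5]{BCS}. For $2\le s\le n/4$, every $M$ satisfying \eqref{eq:old} is below $n^2/s$. Parts (a) and (c) therefore contain that theorem for all $s\le n/4$, and they need only one nontrivial symmetry, such as $-h\sim h$. For $s>n/4$, we do not improve the second term of \eqref{eq:old} as a statement about worst-case keys.

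Parts (a) and (b) are the ones that concern a randomly drawn key. Always $n+1\le M^*\le2n$, and restricting Eve to $2$-sparse plaintexts costs her nothing. By Lemma~\ref{lem:rho}, every phase-symmetric $\sigma$-sparse filter has
\[
n+\Big\lceil\frac{n}{2m-1}\Big\rceil\le M^*\le n+1+\Big\lfloor\frac{\sigma(n-1)}{2m-\sigma}\Big\rfloor .
\]
For $\sigma<m$, uniformly random supports attain the lower value. Equally spaced Gaussian entries attain the upper value when $\sigma$ divides $m$.

\section{The experiments revisited}\label{sec:random}

In the experiments of \cite{BCS}, the plaintexts are independent, with uniformly random supports of size $s$ and Gaussian entries. The key is an independent Gaussian matrix. This model describes an Eve who knows the messages but cannot design them. We determine its threshold.

\begin{theo}\label{th:random}
Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Let $m$, $M$, $s\ge2$ and $\calD$ depend on $n$ arbitrarily, with $G\ne\{\one\}$ and $\rho<1$. In the model above, the probability that the key is retrieved
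\begin{enumerate}[(a)]
\item is $0$ if $M<M^*$, and tends to $0$ if $M\le(1-\varepsilon)\frac ns\ln n$;
\item tends to $1$ if $M\ge\max\big(M^*,(1+\varepsilon)\frac ns\ln n\big)$.
\end{enumerate}
\end{theo}
\begin{proof}
(a) The first claim is Theorem~\ref{th:main}(a). For the second we may thus assume $M>n$, so that $s\le\ln n$. The number of coordinates missed by all supports has mean $n(1-s/n)^M\ge n^{\varepsilon-o(1)}$. Its variance is at most its mean, because the events of being missed are pairwise negatively correlated. By Chebyshev's inequality, the plaintexts fail to span with probability tending to $1$.

(b) We verify \eqref{eq:count}. Let $R\subseteq[n]$ have size $r=un$ with $0<u\le1/2$, and let $c(R)$ count the supports that meet both $R$ and its complement. This variable is binomial. Its mean $\mu$ is at least $M\pi(u)$, where
\[
\pi(u)=1-(1-u)^s-u^s\ge su-(su)^2/2 ,
\]
and $\pi$ increases on $[0,1/2]$. We first show that, with high probability,
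\begin{equation}\label{eq:expand}
c(R)>(1+\beta)r\quad\text{for all such }R .
\end{equation}

Put $\kappa=\varepsilon/4$ and $K=16/\kappa$. If $su\le\kappa$, then $\mu\ge(1+\varepsilon/2)r\ln n$. Markov's inequality for $z^{c(R)}$, with $z=\varepsilon/8$, gives
\[
\mathbb P(c(R)\le2r)\le z^{-2r}e^{-\mu(1-z)}\le z^{-2r}n^{-(1+\varepsilon/4)r}.
\]
There are at most $n^r$ sets of size $r$, so these probabilities sum to $o(1)$. If $su>\kappa$, then $\mu\ge\kappa M/2$, and Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\mathbb P(c(R)\le\kappa M/4)\le e^{-\kappa M/16}.
\end{equation}
For $M\ge Kn$, a union bound over $2^n$ sets shows that all sets with $su>\kappa$ have $c(R)>4n$ with high probability.

Now let $n<M<Kn$, which forces $s\ge(\ln n)/K\to\infty$. Fix a constant $u_0\in(0,\kappa/8]$ so small that at most $e^{\kappa n/32}$ sets have $u\le u_0$. By \eqref{eq:chernoff}, those among them with $su>\kappa$ all have $c(R)>\kappa n/4\ge2r$ with high probability. For $u>u_0$, a support fails to be counted with probability at most $\xi=2(1-u_0)^s=o(1)$. So some such set has $c(R)\le2M/3$ with probability at most $2^n2^M\xi^{M/3}=o(1)$. Finally, $M\ge M^*$ gives $(1+\beta)r\le(M+1)/2\le2M/3$. This proves \eqref{eq:expand}.

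Consider a decomposition in which, say, $|C_1|\ge n/2$. For $R=[n]\setminus C_1$ we have $e\ge c(R)$ and $r\ge|C_0|+q-1\ge|C_0|$. So \eqref{eq:expand} implies \eqref{eq:count}.

It remains to treat decompositions with $|C_a|<n/2$ for all $a\ge1$. Suppose first that $M\ge Kn$. Some union $R$ of sets $C_a$ and points of $C_0$ has $n/4\le|R|\le n/2$. It satisfies $su>\kappa$, so $e\ge c(R)>4n$, which implies \eqref{eq:count}. Suppose next that $M<Kn$. The probability that some set of size $\ell\in[1,n/2]$ contains $\ell$ supports is at most
\[
\sum_{1\le\ell\le n/2}\binom n\ell\binom M\ell\Big(\frac\ell n\Big)^{s\ell}
\le\sum_{\ell\ge1}\big(8K\,2^{2-s}\big)^\ell=o(1).
\]
Outside this event, $e\ge M-n+|C_0|>|C_0|+\beta(n-1)$, which again implies \eqref{eq:count}. Lemma~\ref{lem:supports} and Theorem~\ref{th:crit}(b) complete the proof.
\end{proof}

The experiments of \cite{BCS} correspond to $G=\T\one$. Their parameters $(m,n)=(5,50)$ and $(3,100)$ give $M^*=56$ and $M^*=120$. For small $s$, the success of the local solver used there was observed to follow the curve $(n/s)^2$. By Theorem~\ref{th:random}, the threshold for uniqueness is of smaller order than this curve whenever $2\le s=o(\sqrt n)$.

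\section{Conclusion}\label{sec:concl}
We have determined how many sparse plaintexts a randomly drawn BCS key withstands, for every filter distribution. Any nontrivial symmetry of the filter protects almost every key against more plaintexts than the linear scheme does. The exact gain is $1+\lfloor\rho(n-1)/(2-\rho)\rfloor$ plaintexts, which is $O(1+\sigma n/m)$ for $\sigma$-sparse filters.

Our lower bounds remain valid when Eve sees only finitely many ciphertexts. Our upper bounds are uniqueness statements in the idealized model of \cite{BCS}, and they provide neither an efficient attack nor a sample size. It remains open whether retrieval at $M^*$ can be made efficient and stable, and whether choosing the plaintexts adaptively changes the threshold.

\end{document}
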